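# Tetrachotomy for Axiomatising Inclusion Dependencies over Preordered Commutative Monoids, with an Extension to Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

In a $\mathbb K$-database, tuples carry weights from a commutative monoid $\mathbb K$, and an inclusion dependency compares two marginals pointwise. Hannula, Ismikhanov, and Virtema proved that non-trivial positive monoids with their natural order give exactly two entailment relations. We classify all commutative monoids with a monotone preorder, which is the widest setting in which the standard rules are sound. Exactly four entailment relations occur. They are axiomatised by the standard rules alone, or with weak symmetry, symmetry, or triviality added.

We then allow non-empty sums of marginals on both sides of a dependency. For every such monoid we give a complete calculus with auxiliary complement terms. It consists of the Horn laws of the monoid and three rules that do not depend on the monoid. If zero is least and addition preserves strict inequalities, then the Horn laws, projection, and weak symmetry suffice. Entailment of ordinary inclusion dependencies is PSPACE-complete in each of the three non-trivial cases, and entailment with sums is EXPTIME-complete over bags. As in the earlier work, relations have finite support and no attribute is repeated within a marginal.

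## 1 Introduction

Annotated relations were introduced by Green, Karvounarakis, and Tannen (2007) to track provenance. They also place sets, bags, and probability distributions in one framework. One can therefore ask how the logic of an integrity constraint depends on the algebra of the annotations.

For inclusion dependencies (INDs), this question was studied by Hannula, Ismikhanov, and Virtema (2026). An IND $R[\vec A]\le S[\vec B]$ says that the weight of each value sequence in the columns $\vec A$ of $R$ is at most its weight in the columns $\vec B$ of $S$. They consider non-trivial positive commutative monoids with the natural order and prove a dichotomy. The three standard rules are sound and complete when the monoid is weakly absorptive. When it is weakly cancellative, the rule of *weak symmetry* has to be added.

This theorem has three restrictions: the monoid is positive, the order is the natural one, and each side of a dependency is a single marginal. Simple constraints fall outside each of them.

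**Example 1 (Stock keeping).** A shop annotates the relations $\mathsf{Sold}$, $\mathsf{Wasted}$, and $\mathsf{Delivered}$ with quantities and imposes the following constraints:

- (C1) $\mathsf{Sold}[item]\le\mathsf{Delivered}[item]$;
- (C2) $\mathsf{Sold}[item]\oplus\mathsf{Wasted}[item]\le\mathsf{Delivered}[item]$;
- (C3) $\mathsf{Delivered}[\emptyset]\le\mathsf{Sold}[\emptyset]\oplus\mathsf{Wasted}[\emptyset]$.

If returns are booked as negative sales, the annotations are integers. This monoid is not positive, and the order intended in (C1) is not its natural order. Constraints (C2) and (C3) use sums, so they go beyond INDs even when all quantities are non-negative.

**Our contributions.** We remove all three restrictions. An *ordered monoid* will mean any commutative monoid with a preorder under which addition is monotone. It is *strict* if $a<b$ implies $a\oplus c<b\oplus c$.

1. Ordered monoids give exactly four entailment relations on INDs, and we axiomatise each of them, also over balanced databases (Theorem 14). The earlier dichotomy is a special case. Beyond natural orders, the dividing property is strictness, and weak cancellativity gives the wrong answer (Example 4).
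2. For dependencies between sums of marginals, we give a calculus that is complete over every ordered monoid $\mathbb K$ (Theorem 15). It uses auxiliary complement terms and takes the Horn laws of $\mathbb K$ as given. The dependence on these laws is unavoidable (Corollary 16).
3. For monoids in which $0$ is least, we determine what remains of the dichotomy for sums. If $\mathbb K$ is strict, then projection, the Horn laws, and weak symmetry are complete (Theorem 17). This gives finitely many rule schemas for bags and for non-negative reals (Corollary 18). We also characterise when projection and the Horn laws suffice alone (Theorem 20). Some weakly absorptive monoids fall under neither case.
4. Entailment of INDs is PSPACE-complete over every ordered monoid in which some inequality fails. With sums, entailment over bags is EXPTIME-complete (Theorem 22).

All completeness proofs rest on one explicit counterexample, the *parity construction*. It needs no subtraction, no total order, and no chase.

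**Related work.** Casanova, Fagin, and Papadimitriou (1984) axiomatised relational INDs and proved their entailment PSPACE-complete. Hannula and Virtema (2022) axiomatised marginal identity over probability distributions. The closest work is the dichotomy above (Hannula, Ismikhanov, and Virtema 2026, Theorems 18 and 26), from which we take the weak symmetry and balance rules.

Hirvonen (2026) studies a single relation over positive semirings with a total order in which $0$ is least. She relates symmetry to additive cancellativity, and proves the standard rules complete when there is a non-zero idempotent. Her overview also records a complete axiomatisation of marginal identity over positive semirings, which is a special case of our symmetric type. It lists the complexity of that problem as open, and Theorem 22 settles it.

Our construction combines two known ideas. Tuples padded with a dummy value go back to Casanova et al. It is folklore that the even and the odd vertices of a cube have the same proper marginals, and related parity constructions are used for local consistency by Atserias and Kolaitis (2025). Our proofs do not depend on any earlier completeness theorem.

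## 2 Preliminaries

| Type | Condition on $\mathbb K$ | Added to the standard rules | Examples |
|---|---|---|---|
| I | not strict | nothing | $\mathbb B$; positive weakly absorptive monoids† |
| II | strict, not symmetric | weak symmetry | $(\mathbb Z,\le)$; non-trivial positive weakly cancellative monoids† |
| III | symmetric, not degenerate | symmetry | non-trivial monoids ordered by equality |
| IV | degenerate | triviality | groups with the natural order |

*Table 1: Sound and complete rules for INDs (Theorem 14). † With the natural order; these are the cases of Hannula, Ismikhanov, and Virtema (2026).*

We write $[n]=\{1,\dots,n\}$. An *ordered monoid* $\mathbb K=(K,\oplus,0,\le)$ is a commutative monoid with a reflexive and transitive relation $\le$ such that $a\le b$ implies $a\oplus c\le b\oplus c$. Thus inequalities can be added. We write $a\approx b$ if $a\le b\le a$, and $a<b$ if $a\le b$ and $b\not\le a$. The sum of $j$ copies of $a$ is $ja$. We call $\mathbb K$ *zero-min* if $0\le a$ for all $a$.

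In the *natural order*, $a\le b$ means that $a\oplus c=b$ for some $c$. This order is zero-min. The Boolean monoid $\mathbb B$ and the additive monoids $\mathbb N$ and $\mathbb R_{\ge0}$ carry their natural orders. A monoid is *positive* if $0$ is its only invertible element. It is *weakly cancellative* if $a\oplus b=b$ implies $a=0$, and *weakly absorptive* otherwise.

A *schema* is a finite set of relation names, each with a finite set $\mathrm{Att}(R)$ of attributes. We fix an infinite set $\mathrm{Const}$ containing the distinct constants $*,1,2,\dots$. A *$\mathbb K$-database* $\mathfrak D$ assigns to each relation name $R$ a function $R^{\mathfrak D}$ from tuples $t\colon\mathrm{Att}(R)\to\mathrm{Const}$ to $K$ that is non-zero on finitely many tuples. It is *balanced* if all its relations have the same total weight.

**Definition 2.** An ordered monoid is

- *degenerate* if $a\le b$ for all $a,b$;
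- *symmetric* if $a\le b$ implies $b\le a$;
- *strict* if $a<b$ implies $a\oplus c<b\oplus c$.

Each property implies the next. Hence every ordered monoid has exactly one of the four *types* in Table 1.

**Proposition 3.** *Let $\mathbb K$ carry its natural order. Then $\mathbb K$ is symmetric iff it is degenerate iff it is a group. It is strict iff $a\oplus b=b$ implies that $a$ is invertible. In particular, a non-trivial positive monoid has type II if it is weakly cancellative, and type I otherwise.*

*Proof.* We always have $0\le a$, and $a\le0$ holds iff $a$ is invertible. This gives the first claim. If $a\oplus b=b$ with $a$ not invertible, then $0<a$ but $0\oplus b=a\oplus b$, so $\mathbb K$ is not strict.

Conversely, suppose that $a<b$ and $b\oplus c\le a\oplus c$. Write $b=a\oplus d$ and $b\oplus c\oplus e=a\oplus c$. Then $(d\oplus e)\oplus(a\oplus c)=a\oplus c$. The element $d\oplus e$ is not invertible, since otherwise $d$ would be invertible and $b\le a$. ∎

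**Example 4.** Extend $\mathbb N$ by an element $1'$ that behaves like $1$ in every sum of two non-zero elements, and order the result by $0<1<1'<2<3<\cdots$. This ordered monoid is positive, weakly cancellative, and zero-min. It nevertheless has type I, because $1<1'$ and $1\oplus1=1'\oplus1$.

## 3 Inclusion Dependencies

An *$n$-ary term* is an expression $X=R[A_1,\dots,A_n]$ with distinct $A_i\in\mathrm{Att}(R)$. Let $T_n$ be the finite set of $n$-ary terms over the schema. For $\vec a\in\mathrm{Const}^n$, set
$$X^{\mathfrak D}(\vec a)=\bigoplus_{t(A_1,\dots,A_n)=\vec a}R^{\mathfrak D}(t).$$
For an injection $\pi\colon[k]\to[n]$, write $X\pi=R[A_{\pi(1)},\dots,A_{\pi(k)}]$. The nullary projection $R[\emptyset]$ is denoted by $X^\circ$.

A *sum* $L=X_1\oplus\dots\oplus X_p$ is a non-empty finite multiset of terms of the same arity. The notations $L^{\mathfrak D}$, $L\pi$, and $L^\circ$ are defined termwise. An *additive inclusion dependency* (AIND) is an expression $L\le M$, where $L$ and $M$ are sums of the same arity. It holds in $\mathfrak D$ if $L^{\mathfrak D}(\vec a)\le M^{\mathfrak D}(\vec a)$ for all $\vec a$. An *IND* is an AIND with a single term on each side. When $\mathbb K$ is ordered by equality, INDs are marginal identities.

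For a finite set $\Sigma\cup\{\tau\}$ of AINDs, $\Sigma\models_{\mathbb K}\tau$ means that every $\mathbb K$-database satisfying $\Sigma$ satisfies $\tau$. Soundness and completeness always refer to all schemas and all such finite sets.

| Rule | Statement |
|---|---|
| Reflexivity | $L\le L$. |
| Transitivity | From $L\le M$ and $M\le N$, infer $L\le N$. |
| Projection (and permutation) | From $L\le M$, infer $L\pi\le M\pi$. |
| Weak symmetry | From $L\le M$ and $M^\circ\le L^\circ$, infer $M\le L$. |
| Symmetry | From $L\le M$, infer $M\le L$. |
| Triviality | $L\le M$. |
| Balance | $R[\emptyset]\le S[\emptyset]$. |

*Table 2: Inference rules. The first three are the standard rules. In derivations of INDs, $L,M,N$ are single terms.*

**Proposition 5.** *The standard rules are sound for AINDs over every ordered monoid. Symmetry is sound over symmetric monoids, triviality over degenerate monoids, and balance over balanced databases.*

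*Proof.* Only projection needs an argument. The value $(L\pi)^{\mathfrak D}(\vec a)$ is the sum of $L^{\mathfrak D}(\vec b)$ over all $\vec b$ with $b_{\pi(i)}=a_i$ for each $i$, and likewise for $M$. So the conclusion follows by adding finitely many instances of the premise. ∎

Conversely, suppose that INDs are interpreted with an arbitrary binary relation $\le$ on a commutative monoid, and that the standard rules are sound. Nullary INDs show that $\le$ is reflexive and transitive. If $a\le b$, projecting the IND between the unary relations
$$R=\{1\mapsto a,\ 2\mapsto c\},\qquad S=\{1\mapsto b,\ 2\mapsto c\}\tag{1}$$
gives $a\oplus c\le b\oplus c$. Thus the ordered monoids are exactly the structures for which the standard rules are sound.

The *complement* of a sum $L$ is the function $\overline L^{\mathfrak D}(\vec a)=\bigoplus_{\vec b\ne\vec a}L^{\mathfrak D}(\vec b)$. Clearly,
$$L^{\mathfrak D}(\vec a)\oplus\overline L^{\mathfrak D}(\vec a)=(L^\circ)^{\mathfrak D}.\tag{2}$$
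By adding inequalities, we also see that
$$\mathfrak D\models L\le M\quad\text{implies}\quad\overline L^{\mathfrak D}(\vec a)\le\overline M^{\mathfrak D}(\vec a).\tag{3}$$

**Proposition 6.** *If $\mathbb K$ is strict, weak symmetry is sound for AINDs. Otherwise it is unsound even for INDs.*

*Proof.* Let $\mathbb K$ be strict. Suppose that $\mathfrak D$ satisfies $L\le M$ but not $M\le L$, so that $L^{\mathfrak D}(\vec a)<M^{\mathfrak D}(\vec a)$ for some $\vec a$. Strictness, (2), and (3) give
$$(L^\circ)^{\mathfrak D}<M^{\mathfrak D}(\vec a)\oplus\overline L^{\mathfrak D}(\vec a)\le(M^\circ)^{\mathfrak D}.$$
Hence $M^\circ\le L^\circ$ fails in $\mathfrak D$.

If $\mathbb K$ is not strict, there are $a<b$ and $c$ with $a\oplus c\approx b\oplus c$. Then (1) refutes the rule. ∎

## 4 Parity Construction

Properties (2) and (3) restrict the values that the terms can take at a single point $\vec a$ in a model of $\Sigma$. We show that, together with projection, they are the only restrictions. In this section $\mathbb K$ is any ordered monoid and $\Sigma$ is a finite set of AINDs.

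Let $\Sigma_n$ be the set of all $n$-ary projections $L\pi\le M\pi$ of members $L\le M$ of $\Sigma$. A *valuation* $v\colon T_n\to K$ extends additively to sums. It *solves* $L\le M$ if $v(L)\le v(M)$, and it solves a set if it solves every member.

**Definition 7.** An *$n$-profile for $\Sigma$* is a triple $(v,u,w)$ of valuations $v,u\colon T_n\to K$ and $w\colon T_0\to K$ such that

1. $v$ and $u$ solve $\Sigma_n$;
2. $w$ solves $\Sigma_0$;
3. $v(X)\oplus u(X)\approx w(X^\circ)$ for all $X\in T_n$.

It is *balanced* if $w$ is constant and condition 3 holds with equality.

**Lemma 8.** *For every $n$-profile $(v,u,w)$ for $\Sigma$, there is a $\mathbb K$-database $\mathfrak D\models\Sigma$ such that $X^{\mathfrak D}(1,\dots,n)=v(X)$ for all $X\in T_n$. If $n\ge1$ and the profile is balanced, then $\mathfrak D$ is balanced.*

*Proof.* We may assume that all relation names have the same number $m\ge n$ of attributes. To arrange this, add fresh attributes, and put $v(X)=0$ and $u(X)=w(X^\circ)$ for each new term $X$. This leaves $\Sigma_n$ and $\Sigma_0$ unchanged. Summing out the fresh attributes at the end preserves the values of all original terms.

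**Construction.** For $X=R[A_1,\dots,A_n]$ and $I\subseteq[n]$, let $t_{X,I}$ be the $R$-tuple that maps $A_i$ to $i$ for $i\in I$, and every other attribute to $*$. Put
$$g_I=\begin{cases}v&\text{if }n-|I|\text{ is even},\\ u&\text{if }n-|I|\text{ is odd},\end{cases}
\qquad\qquad R^{\mathfrak D}(t)=\bigoplus_{(X,I)\,:\,t_{X,I}=t}g_I(X),$$
where $X$ ranges over the $n$-ary terms of $R$.

**Marginals.** Fix $k\le m$ and $\vec b\in\mathrm{Const}^k$. Consider pairs $(\pi,I)$, where $\pi\colon[n]\to[m]$ is injective and $I\subseteq[n]$. Let $C$ be the set of those pairs such that, for every $j\in[k]$,
$$b_j=\begin{cases}i&\text{if }j=\pi(i)\text{ with }i\in I,\\ *&\text{if }j\notin\pi(I).\end{cases}$$
Let $C_{\rm in}$ consist of the pairs in $C$ with $\pi([n])\subseteq[k]$, and let $C_{\rm out}=C\setminus C_{\rm in}$. These sets depend only on $n$, $m$, and $\vec b$.

Let $Y=R[B_1,\dots,B_k]$ be any $k$-ary term, and extend it to a term $Z=R[B_1,\dots,B_m]$. Each $n$-ary term of $R$ equals $Z\pi$ for a unique $\pi$. Therefore
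$$Y^{\mathfrak D}(\vec b)=\bigoplus_{(\pi,I)\in C}g_I(Z\pi).$$

For $(\pi,I)\in C_{\rm out}$, let $i$ be least with $\pi(i)>k$. Adding $i$ to $I$, or removing it, does not affect membership in $C$, but it changes the parity of $|I|$. This operation splits $C_{\rm out}$ into $q=|C_{\rm out}|/2$ two-element sets. Each of them contributes $v(Z\pi)\oplus u(Z\pi)\approx w(Y^\circ)$ to the sum. For $(\pi,I)\in C_{\rm in}$ we have $Z\pi=Y\pi$. Hence
$$Y^{\mathfrak D}(\vec b)\approx q\,w(Y^\circ)\oplus\bigoplus_{(\pi,I)\in C_{\rm in}}g_I(Y\pi).\tag{4}$$

**Verification.** Neither $q$ nor $C_{\rm in}$ depends on $Y$, so (4) also holds with any $k$-ary sum in place of $Y$. Let $L\le M$ be a $k$-ary member of $\Sigma$. Condition 2 gives $w(L^\circ)\le w(M^\circ)$. Condition 1 gives $g_I(L\pi)\le g_I(M\pi)$ for all $(\pi,I)\in C_{\rm in}$. Adding these inequalities yields $L^{\mathfrak D}(\vec b)\le M^{\mathfrak D}(\vec b)$. Thus $\mathfrak D\models\Sigma$.

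For $k=n$ and $\vec b=(1,\dots,n)$, the only member of $C$ has $\pi(i)=i$ for all $i$ and $I=[n]$. So $Y^{\mathfrak D}(1,\dots,n)=v(Y)$.

Finally, for a balanced profile, (4) is an equality. If $n\ge1$ and $k=0$, then $C_{\rm in}$ is empty. The total weight of each relation is then $q$ times the constant value of $w$. ∎

**Example 9.** Let $n=1$, and let $R$ have attributes $A,B$. The construction gives the tuples $(1,*)$, $(*,1)$, and $(*,*)$ the weights $v(R[A])$, $v(R[B])$, and $u(R[A])\oplus u(R[B])$. The marginal on $A$ has weight $v(R[A])$ at $1$. Its weight at $*$ is equivalent to $w(R[\emptyset])\oplus u(R[A])$, so the contributions of $B$ are visible only through $w$.

**Theorem 10.** *Let $\tau$ be an $n$-ary AIND. Then $\Sigma\models_{\mathbb K}\tau$ iff $v$ solves $\tau$ for every $n$-profile $(v,u,w)$ for $\Sigma$.*

*Proof.* If some profile has a first component that does not solve $\tau$, Lemma 8 gives a model of $\Sigma$ that violates $\tau$ at $(1,\dots,n)$.

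Conversely, suppose that $\mathfrak D\models\Sigma$ violates $\tau$ at $\vec a$. Put $v(X)=X^{\mathfrak D}(\vec a)$, $u(X)=\overline X^{\mathfrak D}(\vec a)$, and $w(P)=P^{\mathfrak D}$. By Proposition 5, (2), and (3), this is a profile, and $v$ does not solve $\tau$. ∎

## 5 The Four Types of Monoids

This section concerns INDs. Let $\mathbb K$ have type I, II, or III, and take the rules that Table 1 assigns to it, with or without balance. Let $\Gamma$ be the set of INDs derivable from a finite set $\Sigma$ of INDs. Suppose that the $n$-ary IND $\tau=(X_0\le Y_0)$ is not in $\Gamma$. Note that $\Sigma_n\cup\Sigma_0\subseteq\Gamma$.

For $X\in T_n$, let $\chi(X)=1$ if $(X_0\le X)\in\Gamma$, and $\chi(X)=0$ otherwise. Then $\chi(X_0)=1$ and $\chi(Y_0)=0$. By transitivity,
$$\chi(X)\le\chi(Y)\quad\text{for every $n$-ary }(X\le Y)\in\Gamma.\tag{5}$$
Given $a,b\in K$ with $b\not\le a$, define
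$$(v(X),v'(X))=\begin{cases}(b,a)&\text{if }\chi(X)=1,\\(a,b)&\text{if }\chi(X)=0.\end{cases}$$
Then $v$ does not solve $\tau$. If $a<b$, then $v$ solves $\Sigma_n$ by (5). For each type, we choose $a$ and $b$ and complete $v$ to a profile.

### 5.1 Non-Strict Monoids

**Lemma 11.** *If $\mathbb K$ has type I, then for suitable $a,b$ there is a balanced $n$-profile $(v,u,w)$ for $\Sigma$.*

*Proof.* Choose $a<b$ and $c$ with $a\oplus c\approx b\oplus c$. Put $u(X)=v'(X)\oplus c$, and let $w$ be constantly $a\oplus b\oplus c$. All values of $u$ are equivalent, so $u$ solves every $n$-ary IND. Likewise $w$ solves every nullary IND. Finally, $v(X)\oplus u(X)=w(X^\circ)$. ∎

### 5.2 Strict Monoids

**Lemma 12.** *If $\mathbb K$ has type II, then for suitable $a,b$ there is an $n$-profile $(v,u,w)$ for $\Sigma$. It is balanced if balance is among the rules.*

*Proof.* As $\mathbb K$ is not symmetric, we can choose $a<b$. Let $H=|T_0|$, and put $f_j=jb\oplus(H-j)a$ for $0\le j\le H$. Then $f_0\le\dots\le f_H$, and $b\oplus f_{j-1}=a\oplus f_j$ for $j\ge1$.

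For $P\in T_0$, let $h(P)$ be the size of the set $\{Q\in T_0\mid(Q\le P)\in\Gamma\}$. This set contains $P$, so $1\le h(P)\le H$. If $(P\le P')\in\Gamma$, the set for $P$ is contained in the set for $P'$. Hence $h(P)\le h(P')$, and equality implies $(P'\le P)\in\Gamma$. Define
$$u(X)=f_{h(X^\circ)-\chi(X)},\qquad w(P)=a\oplus f_{h(P)}.$$
Then $w$ solves $\Sigma_0$, and $v(X)\oplus u(X)=w(X^\circ)$.

It remains to show that $u$ solves each $(X\le Y)\in\Sigma_n$. By projection, $h(X^\circ)\le h(Y^\circ)$. If this inequality is strict, then
$$h(X^\circ)-\chi(X)\le h(Y^\circ)-1\le h(Y^\circ)-\chi(Y),$$
so $u(X)\le u(Y)$. Otherwise $(Y^\circ\le X^\circ)\in\Gamma$, and weak symmetry gives $(Y\le X)\in\Gamma$. Then $\chi(X)=\chi(Y)$ by (5), and $u(X)=u(Y)$.

If balance is among the rules, then $h$ is constant, and so is $w$. ∎

**Lemma 13.** *If $\mathbb K$ has type III, then for suitable $a,b$ there is a balanced $n$-profile $(v,u,w)$ for $\Sigma$.*

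*Proof.* As $\mathbb K$ is not degenerate, we can choose $b\not\le a$. By the symmetry rule and (5), $\chi(X)=\chi(Y)$ for every $(X\le Y)\in\Sigma_n$. Hence both $v$ and $v'$ solve $\Sigma_n$. Take $u=v'$, and let $w$ be constantly $a\oplus b$. ∎

### 5.3 Main Theorem: The Tetrachotomy

**Theorem 14.** *Let $\mathbb K$ be a commutative monoid with a monotone preorder.*

1. *The rules that Table 1 assigns to the type of $\mathbb K$ are sound and complete for INDs over $\mathbb K$-databases.*
2. *With balance added, they are sound and complete for INDs over balanced $\mathbb K$-databases.*
3. *Two such monoids $\mathbb K,\mathbb K'$ have the same type iff $\models_{\mathbb K}$ and $\models_{\mathbb K'}$ agree on INDs.*

*Proof.* Soundness follows from Propositions 5 and 6. Completeness is immediate for type IV. For the other types, let $\tau$ be underivable from $\Sigma$. Lemmas 11–13 give a profile whose first component does not solve $\tau$, and Lemma 8 turns it into a counterexample. If balance is among the rules, then every nullary IND is derivable, so $n\ge1$. The profile is then balanced, and hence so is the counterexample.

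For item 3, it remains to separate the four systems.

- Only the system of type IV derives $R[A]\le R[B]$ from no premises. The others derive only instances of reflexivity.
- The system of type III derives $S[\emptyset]\le R[\emptyset]$ from $R[\emptyset]\le S[\emptyset]$. In types I and II, total weights $a<b$ refute this inference.
- The system of type II derives $R[B]\le R[A]$ from $R[A]\le R[B]$. From this premise, the standard rules derive only the premise itself and instances of reflexivity. ∎

By Proposition 3, restricting Theorem 14 to non-trivial positive monoids with the natural order gives the dichotomy of Hannula, Ismikhanov, and Virtema, including its balanced version.

## 6 Sums of Marginals

A *Horn law* is a universally quantified implication
$$s_1\le t_1\wedge\dots\wedge s_r\le t_r\ \to\ s\le t\qquad(r\ge0),$$
in which all sides are non-empty sums of variables. Let $\mathrm{Horn}(\mathbb K)$ be the set of Horn laws true in $\mathbb K$. The *pointwise rule of $\mathbb K$* substitutes terms of a common arity for the variables of a law in $\mathrm{Horn}(\mathbb K)$, and infers the conclusion from the premises. It is sound, since the law can be applied at each $\vec a$ separately. Reflexivity and transitivity are instances of it.

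### 6.1 Arbitrary Monoids

An *extended inequality of arity $n$* compares two non-empty sums of the symbols $X$ and $\overline X$, for $X\in T_n$, and $P$, for $P\in T_0$. It holds in $\mathfrak D$ if it holds at every $\vec a\in\mathrm{Const}^n$, where $P$ is read as a constant function. Thus a nullary AIND has the same meaning at every arity. We let the pointwise rule substitute these symbols as well, and define $\overline L$ termwise. We add two rules.

- **Complement:** from an AIND $L\le M$, infer $\overline L\le\overline M$.
- **Splitting:** $X\oplus\overline X\le X^\circ$ and $X^\circ\le X\oplus\overline X$.

Projection is still applied to AINDs only.

**Theorem 15.** *For every ordered monoid $\mathbb K$, projection, complement, splitting, and the pointwise rule of $\mathbb K$ are sound and complete for AINDs over $\mathbb K$-databases.*

*Proof.* The new rules are sound by (2) and (3). Suppose that $\Sigma\models_{\mathbb K}\tau$, where $\tau$ is $n$-ary. Derive $\Sigma_n$ and $\Sigma_0$ by projection, and apply complement to each member of $\Sigma_n$. Add the splitting axioms for all $X\in T_n$, and call the resulting finite set $\Delta$.

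Regard the symbols as variables. An assignment in $K$ that satisfies $\Delta$ gives an $n$-profile: $v(X)$, $u(X)$, and $w(P)$ are the values of $X$, $\overline X$, and $P$. By Theorem 10, the implication $\bigwedge\Delta\to\tau$ belongs to $\mathrm{Horn}(\mathbb K)$. One pointwise step now derives $\tau$. ∎

**Corollary 16.** *Two ordered monoids have the same entailment relation on AINDs iff they satisfy the same Horn laws. Entailment of AINDs over $\mathbb K$ is decidable iff $\mathrm{Horn}(\mathbb K)$ is. Continuum many entailment relations occur, even among positive weakly cancellative monoids with the natural order.*

*Proof.* The proof of Theorem 15 computes from $\Sigma$ and $\tau$ a Horn law, independent of $\mathbb K$, that holds in $\mathbb K$ iff $\Sigma\models_{\mathbb K}\tau$. Conversely, a Horn law is an entailment between nullary AINDs, with one relation name for each variable. This proves the first two claims.

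For a set $\Pi$ of primes, let $G$ be the direct sum of the groups $\mathbb Z/p\mathbb Z$ for $p\in\Pi$. The submonoid $\{(0,0)\}\cup(\mathbb N_{>0}\times G)$ of $\mathbb N\times G$ is positive and cancellative. In its natural order, $x\le y$ iff $x=y$ or $x$ has the smaller first coordinate. So, for a prime $p$, the law $px\le py\to x\le y$ holds iff $p\notin\Pi$. ∎

### 6.2 Strict Zero-Min Monoids

For strict zero-min monoids, weak symmetry can replace the auxiliary symbols. By Proposition 3, this covers every positive weakly cancellative monoid with its natural order.

We use Farkas' lemma in the following form (Schrijver 1986, Chapter 7). Let $f,f_1,\dots,f_r$ be linear forms on $\mathbb Q^d$ such that $f\ge0$ wherever all $f_j\ge0$. Then $f$ is a non-negative rational combination of the $f_j$.

**Theorem 17.** *Let $\mathbb K$ be strict and zero-min. Then projection, weak symmetry, and the pointwise rule of $\mathbb K$, all applied to AINDs only, are sound and complete for AINDs over $\mathbb K$-databases.*

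*Proof.* Soundness has been shown. Suppose that the $n$-ary AIND $\tau$ is not derivable from $\Sigma$. The law $x\le2x$ holds in $\mathbb K$, so we may assume that $\Sigma$ contains $X\le2X$ for all $X\in T_0\cup T_n$. We construct a profile whose first component does not solve $\tau$.

**Step 1: total weights.** Consider the solutions $z\colon T_0\to\mathbb Q$ of $\Sigma_0$ in the ordered rationals. They are non-negative by our assumption. Call a member of $\Sigma_0$ *tight* if every such solution satisfies it with equality. Add up one witnessing solution for each non-tight member and clear denominators. This gives a solution $z\colon T_0\to\mathbb N$ that satisfies exactly the tight members with equality.

List $\Sigma_0$ as $L_j\le M_j$ for $j\in[r]$, and let $L_i\le M_i$ be tight. We claim that $M_i\le L_i$ is derivable. Apply Farkas' lemma to $f=L_i-M_i$ and $f_j=M_j-L_j$, and clear denominators. We obtain $\lambda_j\in\mathbb N$ with $\lambda_i\ge1$ such that $\bigoplus_j\lambda_jL_j$ and $\bigoplus_j\lambda_jM_j$ are the same multiset. If a solution $y\colon T_0\to K$ of $\Sigma_0$ had $y(L_i)<y(M_i)$, strictness would give
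$$\bigoplus_j\lambda_j\,y(L_j)<\bigoplus_j\lambda_j\,y(M_j),$$
which is impossible. Hence $M_i\le L_i$ follows from $\Sigma_0$ by the pointwise rule.

**Step 2: the valuation $v$.** Let $(L\le M)\in\Sigma_n$ satisfy $z(L^\circ)=z(M^\circ)$. Then $L^\circ\le M^\circ$ is a tight member of $\Sigma_0$. By Step 1 and weak symmetry, $M\le L$ is derivable. Since $\tau$ is not derivable, it does not follow by a pointwise step from $\Sigma_n$ and these converses. So some $v\colon T_n\to K$ solves $\Sigma_n$ and all these converses, but not $\tau$.

Let $U=\{X\in T_n\mid z(X^\circ)>0\}$. For $X\notin U$, one of the converses is $2X\le X$. Hence $v(X)\approx0$, because $0<v(X)$ would imply $v(X)<2v(X)$.

**Step 3: the valuations $u$ and $w$.** For $\alpha\in\mathbb N^U$, put $\hat v(\alpha)=\bigoplus_{X\in U}\alpha_X\,v(X)$. The map $\hat v$ is additive. It is monotone for the componentwise order, since $\mathbb K$ is zero-min. For a sum $L$, let $\langle L\rangle\in\mathbb N^U$ count the occurrences in $L$ of each member of $U$. By Step 2, $v(L)\approx\hat v(\langle L\rangle)$.

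Let $\nu\in\mathbb N^U$ be a constant vector whose entry is positive and at least the number of term occurrences in any member of $\Sigma_n$. Define
$$w(P)=\hat v\bigl(z(P)\nu\bigr),\qquad u(X)=\hat v\bigl(z(X^\circ)\nu-\langle X\rangle\bigr).$$
The arguments of $\hat v$ are non-negative. Moreover, $w$ solves $\Sigma_0$, and $v(X)\oplus u(X)\approx w(X^\circ)$.

It remains to show that $u$ solves each $(L\le M)\in\Sigma_n$. By additivity, $u(L)=\hat v(z(L^\circ)\nu-\langle L\rangle)$, and likewise for $M$.

*Case 1: $z(L^\circ)<z(M^\circ)$.* Componentwise,
$$z(L^\circ)\nu-\langle L\rangle\le z(M^\circ)\nu-\nu\le z(M^\circ)\nu-\langle M\rangle.$$
Hence $u(L)\le u(M)$.

*Case 2: $z(L^\circ)=z(M^\circ)=s$.* The vector $\gamma=s\nu-\langle L\rangle-\langle M\rangle$ is non-negative. For $s\ge1$ this follows from the choice of $\nu$. For $s=0$, no term of $L$ or $M$ lies in $U$, so $\gamma=0$. Step 2 gives $v(M)\le v(L)$, and therefore
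$$u(L)\approx\hat v(\gamma)\oplus v(M)\le\hat v(\gamma)\oplus v(L)\approx u(M).$$

Thus $(v,u,w)$ is a profile, and $\Sigma\not\models_{\mathbb K}\tau$ by Theorem 10. ∎

**Corollary 18.** *Over $\mathbb N$ and over $\mathbb R_{\ge0}$, the standard rules, weak symmetry, and the following rules are sound and complete for AINDs:*

- *Weakening: $L\le L\oplus M$.*
- *Addition: from $L\le M$, infer $L\oplus N\le M\oplus N$.*
- *Cancellation: from $L\oplus N\le M\oplus N$, infer $L\le M$.*
- *Division: from $kL\le kM$ with $k\ge1$, infer $L\le M$.*

*Proof.* Soundness is clear. By Theorem 17, it suffices to simulate a pointwise step with premises $L_j\le M_j$ and conclusion $L\le M$. The corresponding law holds in $\mathbb N$, and hence, by scaling, in $\mathbb Q_{\ge0}$. Farkas' lemma gives an integer $k\ge1$, numbers $\lambda_j\in\mathbb N$, and a possibly empty multiset $E$ of terms such that
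$$kL\oplus M'\oplus E=kM\oplus L'$$
as multisets, where $L'=\bigoplus_j\lambda_jL_j$ and $M'=\bigoplus_j\lambda_jM_j$. Reflexivity, addition, and transitivity derive $kL\oplus L'\le kL\oplus M'$. Weakening and transitivity then give $kL\oplus L'\le kM\oplus L'$. Now cancel $L'$ and divide by $k$. Steps that would add or cancel an empty multiset are omitted. ∎

**Example 19.** In Example 1, weak symmetry applied to (C2) and (C3) derives the converse of (C2). So, given (C2), comparing the grand totals is enough to verify that each item is fully accounted for.

### 6.3 Zero-Min Monoids Without Additional Rules

The weakly absorptive half of the dichotomy does not extend to sums unchanged. Let $\mathbb K$ be zero-min. Call $a\in K$ *bounded* if $a\le e$ for some $e$ with $2e\le e$. Such elements $e$ are closed under addition and include $0$. Hence the bounded elements form a submonoid $\mathbb K_{\rm bd}$, which we equip with the inherited order.

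**Theorem 20.** *Let $\mathbb K$ be zero-min. Projection and the pointwise rule of $\mathbb K$, applied to AINDs only, are complete for AINDs over $\mathbb K$-databases iff $\mathrm{Horn}(\mathbb K)=\mathrm{Horn}(\mathbb K_{\rm bd})$.*

*Proof.* We first show that these rules derive an $n$-ary $\tau$ from $\Sigma$ iff every solution of $\Sigma_n$ in $\mathbb K$ solves $\tau$. If the latter holds, projections followed by one pointwise step derive $\tau$. The other direction is an induction on derivations, in which only projection needs an argument. If $v$ solves $\Sigma_n$ and $\pi\colon[n]\to[k]$ is injective, then $X\mapsto v(X\pi)$ solves $\Sigma_k$. So if all solutions of $\Sigma_k$ solve $L\le M$, then $v$ solves $L\pi\le M\pi$.

($\Leftarrow$) Let $\tau$ be underivable. The law $\bigwedge\Sigma_n\to\tau$ fails in $\mathbb K$, so it fails under some valuation $v$ into $\mathbb K_{\rm bd}$. Choose $e$ with $2e\le e$ above all values of $v$. Then $v(X)\oplus e\approx e$, and $pe\approx e$ for all $p\ge1$. Let $u$ and $w$ be constantly $e$. Since sums are non-empty, $(v,u,w)$ is a profile. Hence $\Sigma\not\models_{\mathbb K}\tau$ by Theorem 10.

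($\Rightarrow$) Every Horn law of $\mathbb K$ holds in $\mathbb K_{\rm bd}$. Conversely, take a law of $\mathbb K_{\rm bd}$ and replace its variables by distinct unary terms $R[A_1],\dots,R[A_d]$. Let $\tau$ be its conclusion, and let $\Sigma$ consist of its premises together with $2R[\emptyset]\le R[\emptyset]$.

In a model of $\Sigma$, each value of a marginal of $R$ is at most the total weight of $R$, and is therefore bounded. So $\Sigma\models_{\mathbb K}\tau$. By completeness and the first paragraph, every solution of $\Sigma_1$ in $\mathbb K$ solves $\tau$. As $\Sigma_1$ is the set of premises, the law holds in $\mathbb K$. ∎

**Example 21.** If a zero-min monoid is idempotent or finite, then each element has an idempotent positive multiple. All elements are then bounded, and the rules of Theorem 20 are complete.

In contrast, consider the monoid with distinct elements $0,a,2a,\dots,b,2b,\dots$ in which $a\oplus b=b$, with its natural order. It is positive and weakly absorptive, so weak symmetry is unsound. Only $0$ is bounded, so projection and the pointwise rule are incomplete. The calculus of Theorem 15 still applies.

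## 7 Complexity

We fix $\mathbb K$ and take the schema and the dependencies as input, with sums written out in full. The following theorem is proved in the appendix. Its first part needs no computability assumption on $\mathbb K$.

**Theorem 22.**

1. *For every non-degenerate ordered monoid $\mathbb K$, entailment of INDs over $\mathbb K$-databases is PSPACE-complete. Hardness holds with a single relation name.*
2. *Entailment of AINDs over $\mathbb N$, and over $\mathbb R_{\ge0}$, is EXPTIME-complete.*

Taking equality as the order, item 1 shows that implication of marginal identities is PSPACE-complete over every non-trivial commutative monoid. The same holds over finitely supported probability distributions, since a counterexample with one relation and non-negative real weights can be normalised.

## 8 Conclusion

Over commutative monoids with a monotone preorder, entailment of INDs is determined by whether the monoid is strict, symmetric, or degenerate, and exactly four axiom systems result. With sums there are continuum many entailment relations, but each is obtained from the Horn laws of the monoid by the same three rules. Both results follow from the parity construction, which builds a model from the weights at one point, the weights away from that point, and the totals.

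The construction uses the assumption that the attributes of a term are distinct. We leave the classification with repeated attributes open.

## References

Atserias, A., and Kolaitis, P. G. 2025. Consistency of relations over monoids. *J. ACM*. arXiv:2312.02023.

Casanova, M. A.; Fagin, R.; and Papadimitriou, C. H. 1984. Inclusion dependencies and their interaction with functional dependencies. *J. Comput. Syst. Sci.* 28(1):29–59.

Chandra, A. K.; Kozen, D. C.; and Stockmeyer, L. J. 1981. Alternation. *J. ACM* 28(1):114–133.

Green, T. J.; Karvounarakis, G.; and Tannen, V. 2007. Provenance semirings. In *PODS*, 31–40.

Hannula, M.; Ismikhanov, T.; and Virtema, J. 2026. Dichotomy for axiomatising inclusion dependencies on K-databases. arXiv:2602.18390.

Hannula, M., and Virtema, J. 2022. Tractability frontiers in probabilistic team semantics and existential second-order logic over the reals. *Ann. Pure Appl. Log.* 173(10):103108.

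Hirvonen, M. 2026. Implication problems over positive semirings. arXiv:2510.08112. Expanded version of a paper in *FoIKS 2026*.

Lewis, H. R., and Papadimitriou, C. H. 1982. Symmetric space-bounded computation. *Theor. Comput. Sci.* 19:161–187.

Schrijver, A. 1986. *Theory of Linear and Integer Programming*. Wiley.

## A Proof of Theorem 22

**Upper bound for INDs.** View $\Sigma_n$ as a directed graph on $T_n$. The standard rules derive an $n$-ary IND $X\le Y$ iff this graph has a path from $X$ to $Y$. Indeed, paths give derivations, and the INDs witnessed by paths are closed under the three rules. This describes entailment in type I. For type III, first add the converse of every member of $\Sigma$.

For type II, add the converse of each $(X\le Y)\in\Sigma$ for which $\Sigma_0$ has a path from $Y^\circ$ to $X^\circ$. These converses are derivable, can be found in polynomial time, and leave reachability on $T_0$ unchanged. The INDs witnessed by paths are now closed under weak symmetry. To see this, take a path from $X$ to $Y$, and suppose that $X^\circ$ is reachable from $Y^\circ$. The path projects into one strongly connected component of $T_0$, so each of its edges can be reversed.

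In all three types, a path can be guessed one edge at a time in polynomial space. Theorem 14 and the equality NPSPACE = PSPACE give the bound.

**Upper bound for AINDs.** By Corollary 18, the two monoids have the same entailment relation. By Theorem 10 and scaling, $\Sigma\not\models_{\mathbb R_{\ge0}}L\le M$ iff some profile has $v(L)\ge v(M)+1$. This is a linear feasibility problem of exponential size, and linear feasibility is decidable in polynomial time (Schrijver 1986).

**Encoding computations.** Both lower bounds adapt the encoding of Casanova, Fagin, and Papadimitriou (1984). Consider a Turing machine with tape alphabet $\Lambda$ and state set $Q$. Assume that on the given input its head stays within cells $2,\dots,n-1$, where $n$ is polynomial in the input length.

A *configuration* is a word $c$ of length $n$ over $\Lambda\cup(Q\times\Lambda)$ with exactly one letter from $Q\times\Lambda$. A *window* is such a word of length three. A step of the machine replaces the window centred at the head by another window.

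Let $R$ have the attribute set $(\Lambda\cup(Q\times\Lambda))\times[n]$. For a configuration $c$, a window $\omega$, and $1<j<n$, put
$$X_c=R[(c_1,1),\dots,(c_n,n)],$$
$$Y_{j,\omega}=R[(\omega_1,j-1),(\omega_2,j),(\omega_3,j+1),\vec P_j],$$
where $\vec P_j$ lists all $(\lambda,i)$ with $\lambda\in\Lambda$ and $|i-j|>1$ in a fixed order. Comparing the second components of attributes gives the following fact.

> $(\star)$ We have $Y_{j,\omega}\pi=X_c$ for some $\pi$ iff $c$ contains $\omega$ in cells $j-1,j,j+1$. In that case $Y_{j,\omega'}\pi=X_{c'}$ for every window $\omega'$, where $c'$ results from $c$ by replacing the contents of these cells with $\omega'$.

**Lower bound for INDs.** Take a deterministic machine for a PSPACE-complete language, with initial configuration $c_{\rm in}$. We may assume that it accepts by reaching a fixed configuration $c_{\rm acc}$, which has no successor. Let $\Sigma$ contain $Y_{j,\omega}\le Y_{j,\omega'}$ for every $j$ and every step $\omega\to\omega'$. By $(\star)$, the edges of $\Sigma_n$ incident with terms of the form $X_c$ are exactly the steps between configurations.

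We use an observation from symmetric computation (Lewis and Papadimitriou 1982). By determinism, the property that the run from $c$ reaches $c_{\rm acc}$ has the same truth value at both ends of each step. Hence acceptance is equivalent to the existence of a directed path from $X_{c_{\rm in}}$ to $X_{c_{\rm acc}}$, and also to the existence of an undirected one. The graphs used above for types I–III arise from $\Sigma_n$ by adding reversed edges. So, in each type, the machine accepts iff $\Sigma\models_{\mathbb K}X_{c_{\rm in}}\le X_{c_{\rm acc}}$.

**Lower bound for AINDs.** Alternating polynomial space equals EXPTIME (Chandra, Kozen, and Stockmeyer 1981). Take an alternating polynomial-space machine for an EXPTIME-complete language. We may assume that all its computation paths halt, and that each window centred at a non-halting state has two successors $\omega',\omega''$.

Let $k\ge n$ be the common arity of the terms $Y_{j,\omega}$. Take a new relation name $S$ with attributes $B_1,\dots,B_k$, and put $Z=S[B_1,\dots,B_k]$ and $Z_0=S[B_1,\dots,B_n]$. Let $\Sigma$ contain $Z\le Z\rho$ for every transposition $\rho$ of $[k]$. These INDs force all $n$-ary terms of $S$ to have the same marginal. For each $j$ and each window $\omega$ centred at the head, add the following AINDs according to its state:

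- accepting: $Y_{j,\omega}\le2Z$;
- existential: $4Y_{j,\omega}\le2Y_{j,\omega'}\oplus3Z$ and $4Y_{j,\omega}\le2Y_{j,\omega''}\oplus3Z$;
- universal: $4Y_{j,\omega}\le Y_{j,\omega'}\oplus Y_{j,\omega''}\oplus3Z$.

Let $\tau$ be $X_{c_{\rm in}}\le2Z_0$. The construction takes polynomial time. Call a configuration reachable from $c_{\rm in}$ *winning* if the machine accepts from it, and *losing* otherwise.

In a model of $\Sigma$, each winning $c$ satisfies $X_c\le2Z_0$. This follows from $(\star)$ by induction on the height of an accepting computation tree, since the induction step gives $4X_c\le7Z_0$. Hence acceptance implies $\Sigma\models_{\mathbb N}\tau$.

Suppose now that $c_{\rm in}$ is losing. For losing $c$, put $v(X_c)=4^{d(c)}$, where $d(c)$ is the length of a longest computation path from $c_{\rm in}$ to $c$. Let $v$ be $0$ on all other $n$-ary terms. Then $v$ does not solve $\tau$.

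A member of $\Sigma_n$ whose left side has a non-zero value belongs to a losing existential or universal configuration $c$. Its right side contains $X_{c'}$ for a losing successor $c'$, and $v(X_{c'})\ge4v(X_c)$. So $v$ solves $\Sigma_n$.

Finally, let $W=2\max_Xv(X)$, let $w$ be constantly $W$, and put $u(X)=W-v(X)$. The projections of the INDs $Z\le Z\rho$ have value $W$ on both sides, under both $u$ and $w$. Every other dependency has more term occurrences on the right than on the left. Hence $w$ solves $\Sigma_0$. For each of these other members $L\le M$ of $\Sigma_n$ we also have $v(M)\le W$, so
$$u(M)-u(L)\ge W-v(M)\ge0.$$
Thus $(v,u,w)$ is a profile, and $\Sigma\not\models_{\mathbb N}\tau$ by Theorem 10. ∎
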